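# Limits of Truncated Policies: Sharp Bounds on Safe Exploration in LQR with Convex Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated policies enforce hard constraints by conditioning a random input on a state-dependent safe set. Their analysis assumes a uniform lower bound on the size of that set. We determine how large this bound can be for noiseless linear plants with compact, jointly convex state-input constraints. Let $h$ be the largest entropy rate of safe policies with expected average cost at most $c$. At that cost, no uniform volume bound exceeds $e^h$. We show that some invariant domain carries convex, memoryless safe sets of volume at least $e^h/\kappa_m$, on which *every* trajectory has long-run average cost at most $c$. Here $m$ is the number of inputs and $\kappa_m=m!e^m/m^m\sim\sqrt{2\pi m}$, whatever the state dimension. For Gaussian exploration, a relative entropy rate $\lambda$ gives acceptance probability at least $\Phi(-\sqrt{2\lambda})$ throughout the domain. A scalar battery shows that both guarantees are sharp. For stabilizable plants with symmetric actuator limits, the best safe fraction of the actuator range is, within a factor $\kappa_m$, the reciprocal of the product of the unstable eigenvalue moduli. These are existence results: the construction uses the model and chooses the domain.

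## 1 Introduction

Policy gradient methods for the linear quadratic regulator (LQR) learn by randomizing their inputs, and hard constraints limit how much they may randomize. Sharma, Suttle and Sivaranjani [1] reconcile the two by conditioning a Gaussian "wrapper" on a convex safe set $H(x)$. Their guarantees take $H$ as given, assume that $\operatorname{vol}H(x)\ge b_l>0$ at every state [1, Assumption 2.3], and compare the learned policy with others in the same class.

This leaves open how large $b_l$ can be, and how much is lost by using truncation instead of an arbitrary safe policy. The "price of safety" in [1, Theorem 3.3] does not answer either question, since by [1, Lemma 7.6] it is at most the cost of the untruncated noise. Counting input sequences gives an upper bound on $b_l$. That count is only an average, however: a policy can explore heavily in some states and hardly at all in others. We show that convexity turns the average into a guarantee at every state, and we find the exact worst-case loss.

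**Main Contributions.** All results concern noiseless linear plants, jointly convex constraints and long-run average cost.

- **Limits of truncation.** Truncation to suitable convex sets matches the cost of any safe policy on every trajectory. It also matches that policy's entropy rate at every state, up to a loss independent of the state dimension (Theorem 3.1).
- **Sharpness.** An integrator with one state attains this loss in the limit, for volume and for Gaussian and log-concave exploration (Theorem 5.1).
- **Actuator limits.** Let $M(A)$ be the product of the unstable eigenvalue moduli. For stabilizable plants with one input and symmetric limits, the best safe fraction lies between $1/(eM(A))$ and $1/M(A)$ (Theorem 4.1).
- **Chance constraints.** Suppose a stabilizing Gaussian policy violates symmetric constraints 5% of the time. Some truncation of it never violates them, accepts over 37% of draws at every state of its domain, and has no larger average cost (Theorem 4.2).

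**Related Work. (i) Truncated policies.** The volume assumption appears already in [2]. Stolz et al. [3] identify small acceptance probabilities as an obstacle to rejection sampling. Like [1], these works take the safe sets as given.

**(ii) Entropy in control and coding.** The quantity $M(A)$ governs data-rate theorems and invariance entropy [4, 5], where Brunn–Minkowski arguments also give lower bounds [6]. Lemma 7.4 uses the standard covering and volume arguments of that literature. What we add is the guarantee at every state. Our pruning operator is a continuous version of Franaszek's elimination of states with too few successors [7]. For finite constraint graphs, coding near capacity generally requires blocking or state splitting [8]. Convexity lets us avoid both.

**(iii) Convex geometry and combinatorics.** Grünbaum's inequality [9], its Gaussian and log-concave forms [10], and comparisons of half-space depth with the Cramér transform [11, 12] concern a single cut of a measure. We cut at every step, and each cut determines which states occur next. Our use of a general concavity function follows [10]. Lemma 7.2 is a continuous analogue of the counting identity for order shattering and the lex game [13, 14]. Discarding short chords one direction at a time also underlies Banaszczyk's vector-balancing theorem [15].

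## 2 Problem Formulation

We define two measures of safe exploration. One must hold at every state, and the other only on average.

### 2.1 LQR under Convex Hard Constraints

Consider
$$x_{t+1}=Ax_t+Bu_t,\qquad (x_t,u_t)\in Z,\qquad \ell(x,u)=x^\top Qx+u^\top Ru,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$.

**Assumption 2.1.** The set $Z\subset\mathbb R^n\times\mathbb R^m$ is nonempty, compact and convex.

**Definition 2.2** (Safe-Set Map)**.** A *safe-set map* is a nonempty set $X\subseteq\mathbb R^n$ together with sets $H(x)\subseteq\mathbb R^m$, $x\in X$, having Borel graph, such that
$$u\in H(x)\quad\Longrightarrow\quad (x,u)\in Z\ \text{ and }\ Ax+Bu\in X.$$
It *has cost $c$* if, for each $x_0\in X$, the sums $\sum_{t<T}(\ell(x_t,u_t)-c)$ are bounded above over all $T$ and all choices $u_t\in H(x_t)$.

Neither $X$ nor $H(x)$ is required to be convex. Every safe-set map has cost $\max_Z\ell$.

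### 2.2 Measures of Safe Exploration

**Assumption 2.3** (Reference Measure)**.** The measure $\nu$ on $\mathbb R^m$ is of one of three types:

- **(V)** Lebesgue measure;
- **(G)** a nondegenerate Gaussian with any mean;
- **(L)** a probability measure with a log-concave density.

A wrapper $\mathcal N(Kx,\Sigma)$ falls under type (G) after replacing $u$ by $u-Kx$. This replaces $A$ by $A+BK$, preserves Assumption 2.1, and leaves $\ell$ a positive semidefinite quadratic form. We use no other property of $\ell$.

The *floor* of a safe-set map is $\inf_{x\in X}\nu(H(x))$. Its *truncated policy* draws from $\nu$ conditioned on $H(x)$. For type (V), the floor is the constant $b_l$ of [1]. For type (G), it is the worst-case acceptance probability of rejection sampling.

For comparison, consider any randomized, history-dependent policy that is almost surely safe for $T$ steps, with any law for $x_0$. Let $f(\cdot\mid x_0)$ be the density of its input sequence $\mathbf u$ with respect to $\nu^T$. Its *entropy* is $-\mathbb E\log f(\mathbf u\mid x_0)$, or $-\infty$ if there is no density. This is differential entropy for type (V), and minus the relative entropy otherwise.

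Let $\mathcal H_T(c)$ be the supremum of this entropy subject to $\mathbb E\sum_{t<T}\ell(x_t,u_t)\le cT$. The *safe entropy rate* is
$$h(c)=\inf_{\epsilon>0}\ \limsup_{T\to\infty}\frac1T\mathcal H_T(c+\epsilon).$$
We write $h_\infty=h(\max_Z\ell)$ for the rate without a cost restriction.

## 3 Limits of Truncated Policies

We now compare the floor with the safe entropy rate. Let $\Phi$ be the standard normal distribution function and $\kappa_m=m!e^m/m^m$. Define the continuous, strictly increasing function
$$
p(h)=\begin{cases}
e^h/\kappa_m & \text{for type (V)},\\
\Phi\big(-\sqrt{-2h}\big) & \text{for type (G)},\\
e^{-\tau},\ \text{where }\tau\ge1\text{ and }\tau e^{1-\tau}=e^h & \text{for type (L)}.
\end{cases}\tag{1}
$$
For types (G) and (L), the rate always satisfies $h\le0$.

**Theorem 3.1** (Floor and Entropy)**.** *Suppose Assumptions 2.1 and 2.3 hold. Let $c\ge0$ and $h=h(c)$.*

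*(i) Every safe-set map with cost $c$ has floor at most $e^h$.*

*(ii) If $h>-\infty$, there is a lower semicontinuous convex function $v:\mathbb R^n\to[0,\infty]$ with $\min v=0$ such that the compact convex sets*
$$H(x)=\{u:(x,u)\in Z,\ \ \ell(x,u)+v(Ax+Bu)\le v(x)+c\}\tag{2}$$
*satisfy $\nu(H(x))\ge p(h)$ for every $x\in X:=\{v<\infty\}$.*

*(iii) If also $Z=-Z$ and $\nu$ is even, one can take $v(0)=0$.*

*Proved in Section 7.2.* The function $v$ acts as both a barrier and a storage function. Summing (2) shows that every trajectory of this safe-set map satisfies
$$\sum_{t<T}\ell(x_t,u_t)\le cT+v(x_0)\qquad\text{for all }T.\tag{3}$$

For example, suppose some safe policy has expected average cost $c$ and relative entropy rate $\lambda$ with respect to a Gaussian wrapper. Then $h(c)\ge-\lambda$. Truncating the wrapper to (2) gives a memoryless safe policy that obeys (3). Its relative entropy at every state of $X$ is
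$$-\log\nu(H(x))\le-\log\Phi(-\sqrt{2\lambda})\le\lambda+\log\big(2+2\sqrt{\pi\lambda}\big).\tag{4}$$

*Remark* 3.2 (Joint convexity). Convexity in $u$ alone, as in [1, Assumption 2.1], is not enough. Take $x_{t+1}=-x_t$ and $Z=(\{1\}\times[0,1])\cup(\{-1\}\times[0,\epsilon])$ with $\epsilon<1$. For type (V), the best floor is $\epsilon$, while $e^{h_\infty}=\sqrt\epsilon$.

*Remark* 3.3 (Initial states). The domain $X$ need not contain prescribed initial states. Without a cost restriction, one can trade volume for coverage. Let $C$ be a compact controlled invariant set for $Z$, and let $0<\theta\le1$. The safe inputs for the domain $\theta X+(1-\theta)C$ contain translates of the sets $\theta H(x)$, so their volume is at least $\theta^m e^{h}/\kappa_m$. In case (iii), this domain contains $(1-\theta)C$.

## 4 Actuator Limits and Chance Constraints

The safe entropy rate can be computed or bounded in two standard settings.

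### 4.1 Unstable Plants with Bounded Inputs

Let $U\subset\mathbb R^m$ be a convex body. Define $\varphi(A,B,U)$ as the supremum of $\inf_x\operatorname{vol}H(x)/\operatorname{vol}U$ over safe-set maps whose only constraints are that $X$ is bounded and $H(x)\subseteq U$. Put
$$M(A)=\prod_i\max\{1,|\lambda_i(A)|\}.$$

**Theorem 4.1** (Safe Fraction)**.** *Suppose $(A,B)$ is stabilizable and $U=-U$. Then*
$$\max\Big\{\frac1{\kappa_m},\ \frac1{5(1+\log M(A))}\Big\}\ \le\ M(A)\,\varphi(A,B,U)\ \le\ 1.$$
*For $m=n\ge2$, $A=\sqrt2\,I$, $B=I$ and $U$ the Euclidean unit ball, the middle quantity is at most $2/\sqrt{2\pi(m-1)}$.*

*Proved in Section 7.3.* Thus no barrier function with a bounded domain gives $b_l>\operatorname{vol}U/M(A)$. With one input, this limit is attainable up to the factor $\kappa_1=e$, regardless of dimension, conditioning or marginal modes. With many inputs, $\kappa_m$ is optimal up to a factor $2+o(1)$.

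### 4.2 From Chance Constraints to Hard Constraints

**Theorem 4.2** (Hard Safety without Added Cost)**.** *Suppose Assumption 2.1 holds, $A+BK$ is Schur stable and $\Sigma\succ0$. Let $z_\infty$ have the stationary law of $(x,u)$ under the untruncated wrapper $\mathcal N(Kx,\Sigma)$. Put $J=\mathbb E\,\ell(z_\infty)$, and assume that $\alpha:=\mathbb P(z_\infty\in Z\cap(-Z))>0$.*

*Then there is a safe-set map with convex sets $H(x)$ and $0\in X$ whose acceptance probability at every $x\in X$ is at least*
$$\Phi\big(-\sqrt{2\log(1/\alpha)}\big).$$
*It has cost $J$, and all its trajectories from the origin satisfy $\sum_{t<T}\ell(x_t,u_t)\le JT$ for every $T$.*

*Proved in Section 7.3.* If the wrapper violates $Z$ with stationary probability $\delta$, then $\alpha\ge1-2\delta$, and $\alpha=1-\delta$ when $Z=-Z$. For $\alpha=0.95$, the acceptance probability exceeds $0.37$.

The limiting value $1/2$ as $\alpha\to1$ cannot be raised. Take $x_{t+1}=ax_t+u_t$, $K=0$, $\Sigma=1$ and $Z=[-L,L]^2$ with $L=(1-a)^{-3/4}$. As $a\uparrow1$, we have $\alpha\to1$. Yet states approaching $\sup X$ show that every floor is at most $\Phi((1-a)L)\to1/2$.

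## 5 Battery Example

The numerical example of [1] is a battery, that is, an integrator with bounded charge. A plant of the same kind is extremal for Theorem 3.1. Let $u^{(1)}$ be the first coordinate of $u\in\mathbb R^m$, and consider
$$x_{t+1}=x_t+u_t^{(1)},\qquad Z_L=[-L,L]\times\{u\in U:|u|\le L\}.\tag{5}$$

**Theorem 5.1** (Sharpness)**.** *Fix $m\ge1$, one of the three types, and $h_0\in\mathbb R$, with $h_0\le0$ for types (G) and (L). There are a measure $\nu$ of that type and a closed convex set $U$ such that, for (5), every safe-set map has floor at most $p(h_0)$, while $h_\infty\to h_0$ as $L\to\infty$.*

*Proved in Section 7.4.* Hence no continuous function that exceeds $p$ anywhere can replace it in Theorem 3.1. A general policy only has to keep the mean charging rate at zero. A safe-set map has to forbid charging altogether at the top of its domain.

## 6 Conclusion

For noiseless linear plants with compact convex constraints, the safe entropy rate determines the best floor up to the sharp losses in (1). The post-truncation mean of the resulting policy need not be linear, so the convergence theorems of [1] do not directly apply to it. We do not address learning $v$ from data, computing it efficiently, or process noise. For one input and actuator limits alone, the best constant in Theorem 4.1 also remains open: the integrator shows that it is at least $2$, and we prove that it is at most $e$.

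## 7 Appendix

We first prove three lemmas. Together they produce time-varying safe sets whose sizes are good on average. Averaging those sets over time then gives Theorem 3.1, and the remaining results follow from estimates of the entropy rate.

### 7.1 Helper Results

Let $I=(0,\nu(\mathbb R^m))$. Define $\psi:I\to\mathbb R$ by $\psi(s)=s^{1/m}$, $\Phi^{-1}(s)$ or $\log s$, for types (V), (G) and (L) respectively. We use three published results.

**(F1)** Let $C_i$ be finitely many compact convex sets with $\nu(C_i)\ge p_i\in I$, and let $w_i>0$ sum to one. If $q\in I$ and $\psi(q)\le\sum_iw_i\psi(p_i)$, then $\nu(\sum_iw_iC_i)\ge q$. For the three types, this is the inequality of Brunn–Minkowski, Ehrhard [16] and Prékopa [17].

**(F2)** Marginals of log-concave functions are log-concave [17]. We often combine this with the fact that an even log-concave function is largest at the origin.

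**(F3)** A centered Gaussian measure $\gamma$ satisfies $\gamma(C\cap C')\ge\gamma(C)\gamma(C')$ for closed, origin-symmetric convex sets $C,C'$ [18].

Fix $c$. We adjoin a cost budget $y\in\mathbb R$ to the state, and write
$$\xi=(x,y),\qquad \xi^+(u)=\big(Ax+Bu,\ y+c-\ell(x,u)\big).$$
Let $Y$ be a closed ball about the origin that contains $x$ and $Ax+Bu$ for all $(x,u)\in Z$.

Let $\mathcal E$ be the family of closed convex sets $E\subset\mathbb R^{n+1}$ that are preserved by increasing $y$ and lie in $Y\times[y_0,\infty)$ for some $y_0$. This family is closed under Minkowski averages, because the summands of a convergent sequence of averages are bounded. For $E\in\mathcal E$ and $q\in I$, define
$$H_E(\xi)=\{u:(x,u)\in Z,\ \xi^+(u)\in E\},\qquad F_q(E)=\{\xi:\nu(H_E(\xi))\ge q\}.$$
The operator $F_q$ commutes with translations in $y$.

All sets $H_E(\xi)$ are compact and lie in one bounded set. Therefore, for any sequence $H_k$ of them,
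$$\nu\{u:u\in H_k\text{ for infinitely many }k\}\ \ge\ \limsup_k\nu(H_k).\tag{6}$$

**Lemma 7.1** (Averaging)**.** *The operator $F_q$ maps $\mathcal E$ into itself. If $E_i\in\mathcal E$, the weights $w_i>0$ sum to one, and $\psi(q)\le\sum_iw_i\psi(p_i)$, then*
$$\sum_iw_iF_{p_i}(E_i)\subseteq F_q\Big(\sum_iw_iE_i\Big).$$

*Proof.* Convexity of $Z$ and $\ell$, together with upward closure in $y$, gives
$$\sum_iw_iH_{E_i}(\xi_i)\subseteq H_{\sum_iw_iE_i}\Big(\sum_iw_i\xi_i\Big).$$
In particular, each $H_E(\xi)$ is convex. The claimed inclusion follows from (F1). Taking $E_i=E$ and $p_i=q$ shows that $F_q(E)$ is convex.

If $\xi_k\to\xi$, an input lying in infinitely many $H_E(\xi_k)$ lies in $H_E(\xi)$. So $F_q(E)$ is closed by (6). It is upward closed because $H_E(x,y)$ increases with $y$, and it lies in $Y\times[y_0-c,\infty)$. □

Let $E_0=Y\times[0,\infty)$. For $\mathbf p\in I^T$, put
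$$E_{\mathbf p}=F_{p_1}\circ\cdots\circ F_{p_T}(E_0).$$
For $T\ge1$, let $V_T(x,y)$ be the $\nu^T$-measure of the input sequences that are safe from $x$ and satisfy $\sum_{t<T}(\ell(x_t,u_t)-c)\le y$. Put $V_0=\mathbf 1_{E_0}$.

**Lemma 7.2** (Counting Identity)**.** *For every $\xi$ and $T\ge1$,*
$$V_T(\xi)=\operatorname{Leb}\{\mathbf p\in I^T:\xi\in E_{\mathbf p}\}.$$

*Proof.* We first show by induction that $\{(\xi,\mathbf p):\xi\in E_{\mathbf p}\}$ is relatively closed, and hence measurable. Suppose $\xi_k\in F_{q_k}(E_{\mathbf p_k})$ and $(\xi_k,q_k,\mathbf p_k)\to(\xi,q,\mathbf p)$. By the induction hypothesis, an input in infinitely many $H_{E_{\mathbf p_k}}(\xi_k)$ lies in $H_{E_{\mathbf p}}(\xi)$. By (6), $\xi\in F_q(E_{\mathbf p})$.

For $T=0$, the identity is the definition of $V_0$. If it holds for $T$, Tonelli's theorem gives
$$
\begin{aligned}
V_{T+1}(\xi)&=\int\mathbf 1_Z(x,u)\,V_T(\xi^+(u))\,\nu(du)\\
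&=\int_{I^T}\nu\big(H_{E_{\mathbf p}}(\xi)\big)\,d\mathbf p
=\int_{I^T}\int_I\mathbf 1\{\xi\in F_q(E_{\mathbf p})\}\,dq\,d\mathbf p.\qquad\square
\end{aligned}
$$

**Lemma 7.3** (From Entropy to Measure)**.** *For every $\epsilon>0$,*
$$\limsup_{T\to\infty}\frac1T\log\sup_xV_T(x,\epsilon T)\ge h(c).$$

*Proof.* Take a safe policy with density $f$ and expected total cost at most $(c+\epsilon/2)T$. The random variable
$$S=\Big\lceil\sum_{t<T}(\ell(x_t,u_t)-c)\Big\rceil$$
takes at most $N_T=T\max_Z\ell+2$ values, and $\mathbb ES\le\epsilon T$ once $T\ge2/\epsilon$.

Given $x_0$, the safe sequences with $S=j$ have measure at most $V_T(x_0,j)$. Hence $V_T(x_0,S)>0$ almost surely, and
$$\mathbb E\Big[\frac1{f(\mathbf u\mid x_0)\,V_T(x_0,S)}\Big]\le N_T.$$
By (F2), $V_T$ is log-concave in $(x,y)$. Applying Jensen's inequality twice gives
$$-\mathbb E\log f\le\log N_T+\mathbb E\log V_T(x_0,S)\le\log N_T+\log V_T(\mathbb Ex_0,\epsilon T).$$
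Take the supremum over policies, divide by $T$, and let $T\to\infty$. □

### 7.2 Limits of Truncated Policies

*Proof of Theorem 3.1.* For (i), suppose the floor is $b>0$, and run the truncated policy from some $x_0\in X$. Its density is $\prod_{t<T}\nu(H(x_t))^{-1}\le b^{-T}$. For each $\epsilon>0$ and all large $T$, its total cost is at most $(c+\epsilon)T$. Hence $h\ge\log b$.

We prove (ii) in three steps.

**Step 1: a good sequence of floors.** For $q\in I$, put
$$\Gamma(q)=\inf_{\theta>0}\int_Ie^{\theta(\psi(q)-\psi(s))}\,ds.$$
Markov's inequality gives
$$\operatorname{Leb}\Big\{\mathbf p\in I^T:\frac1T\sum_t\psi(p_t)<\psi(q)\Big\}\le\Gamma(q)^T.\tag{7}$$
We have $\Gamma(q)<e^h$ whenever $q<p(h)$:

- For type (V), the integral is $e^{\theta q^{1/m}}m!/\theta^m$. At $\theta=mq^{-1/m}$, it equals $\kappa_mq$.
- For type (G), write $q=\Phi(-a)$ with $a>\sqrt{-2h}$. The integral is $e^{-\theta a+\theta^2/2}$. At $\theta=a$, it equals $e^{-a^2/2}$.
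- For type (L), write $q=e^{-a}$ with $a>\tau\ge1$. For $\theta<1$, the integral is $e^{-\theta a}/(1-\theta)$. At $\theta=1-1/a$, it equals $ae^{1-a}<\tau e^{1-\tau}$.

Choose a strictly increasing sequence $q_k\to p(h)$ in $I$, and fix $k$. By Lemma 7.3, there are $T\ge k$ and $\bar x$ with $V_T(\bar x,T/k)>\Gamma(q_k)^T$. Lemma 7.2 and (7) then give $\mathbf p\in I^T$ such that
$$(\bar x,T/k)\in E_{\mathbf p},\qquad\frac1T\sum_t\psi(p_t)\ge\psi(q_k).$$

**Step 2: averaging over time.** Put $G_{T+1}=E_0$ and $G_t=F_{p_t}(G_{t+1})$ for $t\le T$. The set $G_1=E_{\mathbf p}$ is nonempty, so every $G_t$ is nonempty. Define
$$C_k=\frac1T\sum_{t=1}^TG_t,\qquad C_k'=\frac1T\sum_{t=2}^{T+1}G_t.$$
By Lemma 7.1,
$$C_k\subseteq F_{q_k}(C_k').\tag{8}$$

A point of $C'_k$ has one summand $(x',y')\in E_0$, so $y'\ge0$. Replacing that summand by $(\bar x,y'+T/k)\in G_1$ produces a point of $C_k$. Thus
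$$\operatorname{dist}(\xi,C_k)\le\frac{\operatorname{diam}Y+1}{k}\qquad\text{for all }\xi\in C_k'.\tag{9}$$
Translate both sets by the same amount in $y$, so that the minimum of $y$ on $C_k$ is zero. This preserves (8) and (9).

**Step 3: passing to the limit.** The functions $d_k=\operatorname{dist}(\cdot,C_k)$ are convex, 1-Lipschitz and uniformly bounded at the origin. Along a subsequence, they converge locally uniformly to a convex function $d$.

Let $E=\{d=0\}$, which is the set of limits of sequences $\xi_k\in C_k$. Then $E\in\mathcal E$ and $E\subseteq Y\times[0,\infty)$. Moreover, $E$ contains a point with $y=0$, namely any cluster point of lowest points of the $C_k$.

Take $\xi\in E$ and $\xi_k\in C_k$ with $\xi_k\to\xi$. Suppose $u$ lies in infinitely many $H_{C_k'}(\xi_k)$. Then $(x,u)\in Z$, and (9) gives $d(\xi^+(u))=0$. So $u\in H_E(\xi)$. By (6) and (8), $\nu(H_E(\xi))\ge p(h)$. That is,
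$$E\subseteq F_{p(h)}(E).\tag{10}$$
Let $v$ be the function with epigraph $E$. For $v(x)<\infty$, the set (2) equals $H_E(x,v(x))$. This proves (ii).

For (iii), the reflection $E^-=\{(-x,y):(x,y)\in E\}$ also satisfies (10). By Lemma 7.1, so does $\frac12(E+E^-)$. This set contains $(0,0)$ and lies in $\{y\ge0\}$, so we use it in place of $E$. □

*Proof of (4).* Let $\mu(a)=\Phi'(a)/\Phi(-a)$. The variance of a standard normal variable conditioned to exceed $a$ is $1-\mu'(a)$, so $\mu'\le1$. Hence $\mu(a)\le\sqrt{2/\pi}+a$ for $a\ge0$, which is equivalent to
$$\Phi(-a)\ge\frac{e^{-a^2/2}}{2+\sqrt{2\pi}\,a}.$$
Take $a=\sqrt{2\lambda}$. □

### 7.3 Actuator Limits and Chance Constraints

Since the plant is deterministic, every law on input sequences is realized by a history-dependent policy. Conditioning $\nu^T$ on a set $\mathcal S$ of safe sequences gives entropy $\log\nu^T(\mathcal S)$. By Jensen's inequality, no law supported on $\mathcal S$ has larger entropy. We use both facts below.

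**Lemma 7.4** (Entropy under Actuator Limits)**.** *Under the hypotheses of Theorem 4.1, let $h_L$ be the rate $h_\infty$ for type (V) and $Z=\{|x|\le L\}\times U$. Then*
$$\sup_Lh_L=\log\operatorname{vol}U-\log M(A).$$

*Proof.* **Upper bound.** This is trivial if $M(A)=1$. Otherwise, let $x^{\mathrm u}$ be the spectral component of $x$ for the eigenvalues outside the closed unit disc. The corresponding pair $(A_{\mathrm u},B_{\mathrm u})$ is controllable, $|\det A_{\mathrm u}|=M(A)$, and
$$A_{\mathrm u}^{-T}x_T^{\mathrm u}=x_0^{\mathrm u}+\sum_{t<T}A_{\mathrm u}^{-t-1}B_{\mathrm u}u_t.$$

Let the $u_t$ be independent and uniform on $U$. The sum of the first $n$ terms is the image of the uniform law on $U^n$ under a surjective linear map, so it has a bounded density. Adding independent terms preserves the bound. Thus, for $T\ge n$, the density of $x_T^{\mathrm u}$ is at most a constant times $M(A)^{-T}$, uniformly in $x_0$. Safety confines $x_T^{\mathrm u}$ to a fixed bounded set, which gives the upper bound.

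**Lower bound.** Fix $N$, and let $x_t(\mathbf u)$ denote the trajectory from the origin. Choose $\rho>0$ such that $|x_t(\mathbf u)|\le\rho$ for all $t\le N$ and all inputs in $U$. Let $s_i$ be the singular values of $A^N$.

The states reachable in $N$ steps from a ball of radius $\rho$ lie in a rotated box with half-sides $\rho(s_i+1)$. Divide this box into cubes of half-side $\rho/\sqrt n$. This covers it by at most
$$D_N=(3\sqrt n)^n\prod_i\max\{1,s_i\}$$
balls of radius $\rho$. By induction, $U^{kN}$ is covered by at most $D_N^k$ sets of the form
$$\mathcal S(z)=\{\mathbf u\in U^{kN}:|x_{jN}(\mathbf u)-z_j|\le\rho\text{ for }1\le j\le k\}.$$

The function $z\mapsto\operatorname{vol}\mathcal S(z)$ is even, and it is log-concave by (F2). Hence
$$\operatorname{vol}\mathcal S(0)\ge(\operatorname{vol}U)^{kN}/D_N^k.$$
Sequences in $\mathcal S(0)$ keep $|x_t|\le L:=\rho(1+\max_{0\le j\le N}\|A^j\|)$. So
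$$h_L\ge\log\operatorname{vol}U-\frac1N\log D_N.$$
Finally, $\prod_i\max\{1,s_i\}=\max_{0\le j\le n}\|(\wedge^jA)^N\|$. Gelfand's formula therefore gives $D_N^{1/N}\to M(A)$. □

*Proof of Theorem 4.1.* Write $M=M(A)$. Theorem 3.1 for type (V) and Lemma 7.4 give $1/\kappa_m\le M\varphi\le1$.

The uniform law on $U$ is of type (L), and its rates have supremum $-\log M$. Theorem 3.1 then gives $\varphi\ge e^{-\tau}=1/(eM\tau)$, where $\tau-\log\tau=1+\log M$. Since $\log\tau\le\tau/e$,
$$e\tau\le\frac{e^2}{e-1}(1+\log M)\le5(1+\log M).$$

In the example, $M=2^{m/2}$. Take a safe-set map with positive floor, and let $\rho=\sup_X|x|>0$. The set $H(x)$ lies in the ball of radius $\rho$ about $-\sqrt2x$. For $|x|$ near $\rho$, that ball lies in a cone with apex $0$ and half-angle $\arcsin(\rho/(\sqrt2|x|))$. Letting $|x|\to\rho$ gives
$$\varphi\le\frac{\int_0^{\pi/4}\sin^{m-2}t\,dt}{\int_0^\pi\sin^{m-2}t\,dt}\le\frac{2\cdot2^{-m/2}/(m-1)}{\sqrt{2\pi/(m-1)}}=\frac{2}{M\sqrt{2\pi(m-1)}}.$$
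We used $1\le\sqrt2\cos t$ in the numerator and Wallis's bound $\int_0^\pi\sin^kt\,dt\ge\sqrt{2\pi/(k+1)}$ in the denominator. □

*Proof of Theorem 4.2.* Put $Z'=Z\cap(-Z)$. Run the untruncated wrapper from the origin, and write $z_t=(x_t,u_t)$. Then $z_\infty$ has the law of $z_t+z'$ for an independent centered Gaussian $z'$. In particular, $\mathbb E\,\ell(z_t)\le J$.

By (F2), applied in the noise variables, the even function $w\mapsto\mathbb P(z_t+w\in Z')$ is log-concave. It is therefore largest at $w=0$, so $\mathbb P(z_t\in Z')\ge\alpha$.

The events $\{z_t\in Z'\}$ for $t<T$, and the event $\{\sum_{t<T}\ell(z_t)\le(J+\epsilon)T\}$, are closed symmetric convex sets in the noise variables. By (F3) and Markov's inequality, their intersection has probability at least $\alpha^T\epsilon/(J+\epsilon)$. Hence $h(J)\ge\log\alpha$ for the constraint set $Z'$. Theorem 3.1(ii), (iii) and (3) complete the proof. □

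### 7.4 Battery Example

*Proof of Theorem 5.1.* We choose $\nu$, $U$ and $\theta\ge0$ with three properties:

1. $\nu\{u\in U:u^{(1)}\le0\}=p(h_0)$.
2. $\int_Ue^{-\theta u^{(1)}}\,d\nu=e^{h_0}$.
3. Under the probability measure $\tilde\nu=e^{-h_0-\theta u^{(1)}}\nu|_U$, the coordinate $u^{(1)}$ has mean zero and finite positive variance.

**Type (V).** Choose $a>0$ with $a^m/m=p(h_0)$. Let $\theta=m/a$ and
$$U=\{u:u^{(1)}\ge-a,\ \ |u^{(j)}|\le(u^{(1)}+a)/2\text{ for }j\ge2\}.$$
The section of $U$ at $u^{(1)}+a=s$ has volume $s^{m-1}$, which gives property 1. The integral in property 2 is $e^m(m-1)!/\theta^m=\kappa_ma^m/m$. Under $\tilde\nu$, the variable $u^{(1)}+a$ has a gamma law with mean $m/\theta=a$.

**Type (G).** Let $U=\mathbb R^m$, $\theta=\sqrt{-2h_0}$ and $\nu=\mathcal N(\theta e_1,I)$. Then properties 1 and 2 hold, and $\tilde\nu$ is standard normal.

**Type (L).** Let $U=\mathbb R^m$, let $\tau\ge1$ solve $\tau e^{1-\tau}=e^{h_0}$, and put $\theta=1-1/\tau$. Give $u^{(1)}$ the density $e^{s-\tau}$ on $s\le\tau$, and make the other coordinates independent standard normals. The quantities in properties 1 and 2 are $e^{-\tau}$ and $\tau e^{1-\tau}$. Under $\tilde\nu$, the variable $\tau-u^{(1)}$ is exponential with mean $\tau$.

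**The floor.** Every safe-set map for (5) satisfies
$$H(x)\subseteq\{u\in U:u^{(1)}\le\sup X-x\}.$$
Letting $x\to\sup X$ and using property 1 bounds its floor by $p(h_0)$. By Theorem 3.1(ii), this also gives $h_\infty\le h_0$.

**The entropy rate.** Draw the inputs independently from $\tilde\nu$, in blocks of length $N$. By the central limit theorem, for large $N$ the block sum of $u^{(1)}$ takes each sign with probability at least $1/3$. For all large $L$, a block also satisfies $\sum|u_t|\le L/2$ with probability at least $11/12$.

From any $x\in[-L/2,L/2]$, a block therefore has probability at least $1/4$ of satisfying this bound and having a sum of sign opposite to $x$. Such a block is safe and ends in $[-L/2,L/2]$.

Start at the origin, and let $\mathcal S$ be the event that $k$ successive blocks are of this kind. On $\mathcal S$, we have $|\sum_tu_t^{(1)}|\le L/2$. Hence
$$\nu^{kN}(\mathcal S)\ge e^{kNh_0-\theta L/2}\,\tilde\nu^{kN}(\mathcal S)\ge e^{kNh_0-\theta L/2}\,4^{-k}.$$
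Thus $h_\infty\ge h_0-(\log4)/N$ for all large $L$. Since $N$ can be arbitrarily large, $h_\infty\to h_0$ as $L\to\infty$. □
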